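\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Stot}{S_{\rm tot}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\trace}{{\rm trace}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The infimum of entropy production under conservative actuation\\ and anisotropic fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An overdamped system whose degrees of freedom touch heat baths at different temperatures can leak heat between the baths. When the system is steered by a potential alone, the leak adds a housekeeping term to the entropy production. The least cost of a finite-time transition has so far been determined only between \emph{product states}, in which degrees of freedom at different temperatures are independent.

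We determine this cost for all smooth, positive end-point densities whose logarithms have a bounded Hessian and a gradient that diverges at infinity. If no global bound is placed on the potential or its derivatives, the infimum is the squared weighted Wasserstein distance divided by the duration. This is the same value as with arbitrary non-conservative forces. The infimum is attained if and only if both end-points are product states.

In all other cases it can be approached only with large forces. If the root-mean-square force is at most $F$, the gap to the infimum is at least of order $F^{-6}$, and at least of order $F^{-3}$ for every duration with at most one exception. For uniformly log-concave end-points a gap of order $F^{-1}$ can be achieved. The sharp exponent is left open.
\end{abstract}

\section{Introduction}

A machine that touches a hot and a cold body at the same time tends to conduct heat from one to the other. At the mesoscopic scale, a coupling between two degrees of freedom held at different temperatures is enough to open such a channel. The Brownian gyrator \cite{FR} is the standard example. Whoever steers such a system from one state to another therefore seems to pay twice, once for friction and once for the leak.

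This paper asks whether the second payment can be avoided when the only available control is a time-varying potential. We show that, if the potential is unrestricted, it can be made as small as desired. The means is to break the ensemble into many small packets, none of which conducts heat.

For a single heat bath, stochastic thermodynamics \cite{Seifert} and optimal mass transport \cite{Villani} give a complete answer: the minimal entropy production is a squared Wasserstein distance, and a potential achieves it \cite{Aurell}. Circulating currents only add a housekeeping cost \cite{DSI}. Movilla Miangolarra, Taghvaei and Georgiou \cite{MTG} posed the problem for an anisotropic temperature. They showed that, with non-conservative forces, the minimum is a squared \emph{weighted} Wasserstein distance. For conservative forces they split the cost into excess and housekeeping parts, derived first-order optimality conditions, and solved the problem between product states. They also proved that holding any other state fixed produces entropy, and inferred that the conservative minimum is not given by a distance between the end-points.

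Later work extended weighted Wasserstein lower bounds to other Langevin systems \cite{Sabbagh}. For jump processes with fixed kinetic prefactors, conservative driving is in general suboptimal \cite{RS}. With symmetric load sharing, its cost along a given evolution is within a sharp factor $4/3$ of the optimum \cite{vdMD}. It is also known that flows of gradient fields generate a dense group of diffeomorphisms \cite{AG}, a statement about reachability and not about cost. To our knowledge, neither the value of the conservative problem of \cite{MTG} nor the existence of a minimizer has been settled beyond product states.

The paper is organized as follows. Section~\ref{sec:model} sets up the model. The end-points are smooth and satisfy the growth conditions of \cite{MTG}, while potentials are subject to no global bound. Section~\ref{sec:space} collects the geometric tools, including a way to turn a nearly conservative flow into an exactly conservative one. Section~\ref{sec:cons} contains the two main results. Theorem~\ref{thm:value} shows that the conservative infimum \emph{equals} the non-conservative minimum. Theorem~\ref{thm:attain} shows that it is attained exactly when both end-points are product states. We also show that any path of finite action between such end-points can be tracked at a cost that tends to its excess entropy alone. Section~\ref{sec:force} bounds the gap that remains when the root-mean-square force is limited, from below for end-points that are not both product states and from above for uniformly log-concave ones. Section~\ref{sec:quad} shows that quadratic potentials are strictly suboptimal between Gaussian states that are not both product states.

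Two ideas behind the construction are old. Finer and finer oscillation is a classical cause of non-attainment in the calculus of variations \cite{Young}. Also, every velocity field on finitely many points is a gradient; see the example of Gigli recalled in \cite[App.~A]{BBP}. The difficulty here is that a packet of width $\sigma$ which is not a product state can produce entropy at a rate of order $\sigma^{-2}$. The packets must therefore be created, split, moved and dissolved without ever losing their product structure.

\section{Model and admissible protocols}\label{sec:model}

\subsection{Entropy production}

Let $n\ge2$ and $T={\rm diag}(T_1,\dots,T_n)$, with all $T_i>0$. We consider
\begin{equation}\label{eq:sde}
dX_t=-\gamma^{-1}\nabla U(t,X_t)\,dt+\sqrt{2k_B\gamma^{-1}T}\,dB_t,\qquad X_t\in\R^n,\quad t\in[0,t_f].
\end{equation}
We choose units in which $k_B=\gamma=1$. For a positive definite matrix $M$ we write $\|x\|_M^2=\langle x,Mx\rangle$ and $\|w\|_{\rho M}^2=\int\|w\|_M^2\rho\,dx$, and we omit $M$ when it is the identity. The density $\rho$ of $X_t$ obeys
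\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\nabla U-T\nabla\log\rho,
\end{equation}
and the total entropy production is \cite[Sec.~II]{MTG}
\begin{equation}\label{eq:S}
\Stot=\int_0^{t_f}\|v\|_{\rho T^{-1}}^2\,dt .
\end{equation}

A \emph{block} is a maximal set of coordinates that share one temperature. A function is \emph{additive} if it is a sum of functions of one block each. A smooth $\psi$ is additive exactly when $(T_i-T_j)\partial_i\partial_j\psi=0$ for all $i,j$, that is, when $T\nabla\psi$ is a gradient. A positive density is a \emph{product state} if its logarithm is additive.

\subsection{End-points and protocols}

The following assumption is in force throughout. It is Assumption A1 of \cite{MTG}, together with smoothness.

\medskip\noindent
{\bf Assumption A:} Each $\rho\in\{\rho_0,\rho_f\}$ is a positive $C^\infty$ probability density, $\nabla^2\log\rho$ is bounded, and $\|\nabla\log\rho(x)\|\to\infty$ as $\|x\|\to\infty$.
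\medskip

Such a density satisfies a Poincar\'e inequality ${\rm Var}_\rho(V)\le C\|\nabla V\|_\rho^2$ \cite[Cor.~1.6]{BBCG}, and hence has moments of all orders \cite[Sec.~4.4]{BGL}. Moreover,
\begin{equation}\label{eq:score}
\int e^{C\|\nabla\log\rho\|}\rho\,dx<\infty\qquad\text{for every }C>0 .
\end{equation}
Indeed, if $L$ bounds the Hessian, then $\rho(x+z)\ge\rho(x)\exp(\langle z,\nabla\log\rho(x)\rangle-L\|z\|^2/2)$. Integrating in $x$ gives $\int e^{\langle z,\nabla\log\rho\rangle}\rho\,dx\le e^{L\|z\|^2/2}$ for all $z$, which implies \eqref{eq:score}.

\begin{definition}\label{def:protocol}
A \emph{protocol} is a pair $(U,\rho)$ with the following properties. The function $\rho$ is continuous and positive on $[0,t_f]\times\R^n$, each $\rho(t,\cdot)$ is a probability density, $\rho(0,\cdot)=\rho_0$ and $\rho(t_f,\cdot)=\rho_f$. The interval $[0,t_f]$ splits into finitely many closed intervals, on each of which $\partial_t\rho,\nabla\rho,\nabla^2\rho,\nabla U,\nabla^2U$ are jointly continuous and \eqref{eq:FP} holds. Finally, $\Stot<\infty$.
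\end{definition}

\begin{remark}\label{rem:class}
In \cite{MTG} the growth conditions are also assumed of intermediate states, and vector fields are assumed Lipschitz. Definition~\ref{def:protocol} imposes no such global bounds, and we do not claim them for the protocols of Theorem~\ref{thm:value}. Those protocols are smooth in $x$ and have $\sup_t\|\nabla U\|_\rho<\infty$. This makes them genuine Langevin dynamics. A narrowly continuous probability solution of a Fokker--Planck equation with integrable coefficients is the marginal flow of a weak solution of the stochastic equation \cite[Thm.~2.5]{Trevisan}, and a locally Lipschitz drift gives pathwise uniqueness. So \eqref{eq:sde} with $X_0\sim\rho_0$ has a unique solution, it does not explode, and its density is $\rho(t,\cdot)$. $\Box$
\end{remark}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n,T,t_f,\rho_0,\rho_f$.

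\section{Thermodynamic space and nearly conservative flows}\label{sec:space}

\subsection{The weighted geodesic}

The weighted Wasserstein distance is defined by
\[
W(\mu,\nu)^2=\min_\pi\int\|x-y\|_{T^{-1}}^2\,d\pi(x,y),
\]
where $\pi$ ranges over couplings of $\mu$ and $\nu$. In physical units this is the distance $W_{2,M}$ of \cite{MTG}, with $M=\gamma T^{-1}$. We abbreviate $W=W(\rho_0,\rho_f)$.

By Brenier's theorem \cite{Villani}, the optimal coupling of $\rho_0$ and $\rho_f$ is induced by a map $\Phi=T\nabla\varphi$ with $\varphi$ convex. A gradient of a convex function that maps one positive smooth density on $\R^n$ to another is a smooth diffeomorphism \cite[Cor.~5]{CEF}. Hence $\nabla^2\varphi>0$. Put
\begin{equation}\label{eq:phi0}
\phi_0=\frac1{t_f}\Big(\varphi-\frac12\|x\|_{T^{-1}}^2\Big),\qquad
\Phi_t(x)=x+tT\nabla\phi_0(x)=\Big(1-\frac t{t_f}\Big)x+\frac t{t_f}\Phi(x).
\end{equation}
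For $t<t_f$ the map $T^{-1}\Phi_t$ is the gradient of a strongly convex function. So every $\Phi_t$, $t\in[0,t_f]$, is a diffeomorphism, and its inverse is jointly smooth. Let $\bar\rho(t,\cdot)=\Phi_t\#\rho_0$, and define $\phi$ by
\begin{equation}\label{eq:phi}
\phi(t,\Phi_t(x))=\phi_0(x)+\tfrac t2\|\nabla\phi_0(x)\|_T^2 .
\end{equation}
Differentiating gives $\nabla\phi(t,\Phi_t(x))=\nabla\phi_0(x)$ and, with $\bar v=T\nabla\phi$,
\begin{equation}\label{eq:HJ}
\partial_t\phi+\tfrac12\|\nabla\phi\|_T^2=0,\qquad \partial_t\bar\rho+\nabla\cdot(\bar\rho\bar v)=0 .
\end{equation}

We use the superposition principle \cite[Thm.~8.2.1]{AGS}. It states that a narrowly continuous probability solution of the continuity equation with $\int\|v\|_\rho^2dt<\infty$ is the marginal flow of a random absolutely continuous curve $Z$ with $\dot Z_t=v(t,Z_t)$. In particular, every protocol satisfies
\begin{equation}\label{eq:BB}
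W(\rho(t_1),\rho(t_2))^2\le(t_2-t_1)\int_{t_1}^{t_2}\|v\|_{\rho T^{-1}}^2dt .
\end{equation}
The usual completion of squares identifies the slack in this bound.

\begin{lemma}\label{lem:gap}
For every protocol, the gap $\delta:=\Stot-W^2/t_f$ satisfies
\[
\delta=\int_0^{t_f}\|v-\bar v\|_{\rho T^{-1}}^2\,dt .
\]
If $\delta=0$, then $v=\bar v$ and $\rho=\bar\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:HJ}, along $Z$ we have $\|v\|_{T^{-1}}^2=\|v-\bar v\|_{T^{-1}}^2+2\frac d{dt}\phi(t,Z_t)$. The function $\varphi$ is $\rho_0$-integrable, since it lies between an affine function and $\varphi(0)+\langle x,\nabla\varphi(x)\rangle$. We may therefore integrate in time and take expectations. By \eqref{eq:phi}, the boundary term is
\[
2\int\phi(t_f,\cdot)\rho_f\,dx-2\int\phi_0\rho_0\,dx=t_f\|\nabla\phi_0\|_{\rho_0T}^2=W^2/t_f .
\]
If $\delta=0$, then $v=\bar v$ by continuity. Hence $Z_t=\Phi_t(Z_0)$ and $\rho=\bar\rho$.
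\end{proof}

\subsection{Gradient fields}

For a continuous integrable $\rho\ge0$, let $\cG_\rho$ be the closure of $\{\nabla V:V\in C_c^\infty\}$ in the norm $\|\cdot\|_\rho$. We call a vector field \emph{separable} if its $i$-th component depends on $x_i$ alone, for each $i$.

\begin{lemma}\label{lem:grad}
Let $\|w\|_\rho<\infty$. Then $w\in\cG_\rho$ in each of the following cases:
\begin{enumerate}
\item[i)] $w=\nabla V$ with $V$ smooth;
\item[ii)] $w$ is separable;
\item[iii)] $\rho$ is supported on a locally finite family of disjoint closed cubes, and $w$ is separable on each cube.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta\in C_c^\infty$ equal $1$ near the origin. For i), use the functions $\zeta(x/R)\,N\tanh(V/N)$, letting $R\to\infty$ and then $N\to\infty$. For ii), approximate each component by a function in $C_c^\infty(\R)$, in $L^2$ of the corresponding marginal of $\rho$. The resulting field is a smooth gradient, so i) applies. For iii), apply ii) to the restriction of $\rho$ to one cube. Multiply the approximating potentials by a cutoff that is $1$ near this cube and $0$ near the others. Thus the restriction of $w$ to each cube lies in $\cG_\rho$, and so does the sum of these restrictions.
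\end{proof}

\subsection{Realizing a flow by a potential}

Our construction first prescribes a density and a current, allowing the density to vanish, and only afterwards finds the potential. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, set
\[
K=\int\frac{\|J\|_{T^{-1}}^2}{\rho}dx,\qquad I=\int\frac{\|\nabla\rho\|^2}{\rho}dx,\qquad
\cR_V(\rho,J)=\int\frac{\|J+T\nabla\rho+\rho\nabla V\|^2}{\rho}dx .
\]
These functionals are positively homogeneous of degree one in $(\rho,J)$. They are also countably \emph{subadditive}, because $\|\sum J_a\|^2/\sum\rho_a\le\sum\|J_a\|^2/\rho_a$ by the Cauchy--Schwarz inequality.

A \emph{flow} is a solution $(\rho,J)$ of $\partial_t\rho+\nabla\cdot J=0$ such that $\rho\ge0$ is continuous with unit mass, $(\rho,J)$ is smooth in $(t,x)$ on each of finitely many closed time intervals covering $[0,t_f]$, and $K$ and $I$ are bounded in time. Its \emph{defect} at a given time is
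\[
\cD(\rho,J)=\inf_{V\in C_c^\infty}\cR_V(\rho,J)^{1/2}.
\]
This is the distance from $J/\rho+T\nabla\log\rho$ to $\cG_\rho$. Therefore
\begin{equation}\label{eq:tri}
\cD(\rho,J)\le\cD(\rho,0)+C\sqrt K,\qquad \cD(\rho,0)\le C\sqrt I .
\end{equation}

\begin{lemma}\label{lem:tech}
i) There is a flow from $\rho_0$ to $\rho_f$ whose density is positive.

ii) Let $(\rho,J)$ be any such flow, and put $w=J/\rho+T\nabla\log\rho$. At each time, the orthogonal projection of $w$ onto $\cG_\rho$ has the form $-\nabla U$ with $U$ smooth in $x$, and $(U,\rho)$ is a protocol.
\end{lemma}

The proof is given in the Appendix. The next lemma removes the positivity requirement and bounds the cost.

\begin{lemma}\label{lem:real}
Let $(\rho,J)$ be a flow from $\rho_0$ to $\rho_f$, and let $\eta>0$. There is a protocol $(U,\hat\rho)$, smooth in $x$, such that
\[
\Stot\le\int_0^{t_f}\big(\sqrt K+C\,\cD(\rho,J)\big)^2dt+\eta,\qquad
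\sup_t\|\nabla U\|_{\hat\rho}\le C\sup_t\big(\sqrt K+\sqrt I\big)+\eta .
\]
\end{lemma}

\begin{proof}
Let $(\rho^+,J^+)$ be the flow of Lemma~\ref{lem:tech}~i). For $\theta\in(0,1)$ put $(\hat\rho,\hat J)=(1-\theta)(\rho,J)+\theta(\rho^+,J^+)$. By subadditivity, $\hat K\le K+C\theta$ and $\hat I\le I+C\theta$. For each $V\in C_c^\infty$ we also have
\[
\cD(\hat\rho,\hat J)^2\le\cR_V(\rho,J)+\theta\,\cR_V(\rho^+,J^+).
\]
Hence $\limsup_{\theta\to0}\cD(\hat\rho,\hat J)\le\cD(\rho,J)$ at every time.

Apply Lemma~\ref{lem:tech}~ii) to $(\hat\rho,\hat J)$. The velocity of the resulting protocol is $v=\hat J/\hat\rho-(w+\nabla U)$, and $\|w+\nabla U\|_{\hat\rho}=\cD(\hat\rho,\hat J)$. Consequently
\[
\|v\|_{\hat\rho T^{-1}}\le\sqrt{\hat K}+C\,\cD(\hat\rho,\hat J),\qquad
\|\nabla U\|_{\hat\rho}\le\|w\|_{\hat\rho}\le C\big(\sqrt{\hat K}+\sqrt{\hat I}\big).
\]
By \eqref{eq:tri}, the right sides are bounded uniformly in $t$ and $\theta$. The reverse Fatou lemma now gives the claim for small $\theta$.
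\end{proof}

\section{Conservative actuation}\label{sec:cons}

\subsection{The infimum between end-points}

\begin{theorem}\label{thm:value}
Under Assumption A, for every $t_f>0$,
\[
\inf_{(U,\rho)}\Stot=\frac1{t_f}W(\rho_0,\rho_f)^2,
\]
where the infimum is over the protocols of Definition~\ref{def:protocol}. It is unchanged if protocols are required to be smooth in $x$ and to satisfy $\sup_t\|\nabla U\|_\rho<\infty$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:BB}. For the upper bound, fix $0<\eps\le\min(1,t_f/12)$. We build a flow in seven stages. Three short stages turn $\rho_0$ into finitely many small packets. One long stage carries the packets along straight lines. Three more short stages turn them into $\rho_f$. Each short stage lasts a time $\eps$ and will satisfy
\begin{equation}\label{eq:short}
K\le C,\qquad \cD(\rho,0)\le C,\qquad I\le C\sigma^{-2},
\end{equation}
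where $\sigma\in(0,\eps]$ is the final width of the packets. The constants do not depend on $\eps$ or $\sigma$.

A nonnegative function on $\R$ with bounded second derivative satisfies $f'^2\le2\|f''\|_\infty f$. Fix a nonnegative $\beta\in C_c^\infty(-\frac14,\frac14)$ with unit integral. Fix also a smooth $s:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then
\begin{equation}\label{eq:glaeser}
\beta'^2\le C\beta,\qquad s'^2\le C\min(s,1-s).
\end{equation}
In a short stage that starts at time $t_0$, we write $\lambda=s((t-t_0)/\eps)$. A \emph{packet} is a translate of $b_\sigma(x)=\sigma^{-n}\prod_i\beta(x_i/\sigma)$. It has $I\le C\sigma^{-2}$, and $T\nabla\log b_\sigma$ is separable. The \emph{cells} are the cubes $Q_k=\eps k+[-\frac\eps2,\frac\eps2)^n$, $k\in\mathbb Z^n$.

\medskip\noindent\emph{Stage 1: one packet per cell.}
Let $A_i$ average a function, in the variable $x_i$, over the side of the cell containing $x$. Let $p(y)=\sum_{m\in\mathbb Z}\beta(y/\eps-m)$. This function has mean one over each side of a cell and vanishes near its ends. Define
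\[
\rho^\lambda=\prod_{i=1}^n\big((1-\lambda)\Id+\lambda\,p(x_i)A_i\big)\rho_0 .
\]
The factors commute, and they preserve smoothness, nonnegativity and mass. We have $\rho^0=\rho_0$ and
\[
\rho^1=\sum_k\Big(\int_{Q_k}\rho_0\,dx\Big)\,b_\eps(\cdot-\eps k).
\]
By Lemma~\ref{lem:grad}~iii), $\cD(\rho^1,0)=0$. Also $\dot\lambda=0$ whenever $\lambda=1$. So it suffices to prove \eqref{eq:short} for $\lambda<1$.

Let $E(x)$ denote a function of the form $\exp(C+C\|\nabla\log\rho_0(x)\|)$, where $C$ may change from line to line. By \eqref{eq:score}, $\int E\rho_0\,dx\le C$. Since $\nabla^2\log\rho_0$ is bounded, any two points $x,y$ of one cell satisfy
\begin{equation}\label{eq:cell}
\frac{\rho_0(x)}{E(x)}\le\rho_0(y)\le E(x)\rho_0(x),\quad
\|\nabla\rho_0(y)\|\le E(x)\rho_0(x),\quad
|\rho_0(y)-\rho_0(x)|\le\eps E(x)\rho_0(x).
\end{equation}
Put $g=1-\lambda+\lambda p$ and $\omega=\lambda p/g\in[0,1]$. Expanding the product gives $\rho^\lambda=Gr$, where
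\[
G=\prod_ig(x_i),\qquad r=\sum_{\Lambda\subset\{1,\dots,n\}}\omega_\Lambda A_\Lambda\rho_0,\qquad
\omega_\Lambda=\prod_{i\in\Lambda}\omega(x_i)\prod_{i\notin\Lambda}(1-\omega(x_i)),
\]
and $A_\Lambda=\prod_{i\in\Lambda}A_i$. We have $g\le C$ and $\omega'=\lambda(1-\lambda)p'/g^2$. Using $g\ge1-\lambda$, $g\ge\lambda p$ and \eqref{eq:glaeser}, we obtain
\begin{equation}\label{eq:g}
g\,\omega'^2\le\frac{g'^2}{g}\le\frac{\lambda p'^2}{p}\le C\eps^{-2}.
\end{equation}
The weights $\omega_\Lambda$ sum to one. Hence $\rho_0/E\le r\le E\rho_0$, and inside each cell
\[
\partial_ir=\sum_\Lambda\partial_i\omega_\Lambda\,(A_\Lambda\rho_0-\rho_0)+\sum_\Lambda\omega_\Lambda\,\partial_iA_\Lambda\rho_0 .
\]
By \eqref{eq:cell}, $|\partial_ir|\le(1+\eps|\omega'(x_i)|)E\rho_0$. Together with \eqref{eq:g}, this yields
\[
\|\nabla\log r\|_{\rho^\lambda}^2=\int\frac{G\|\nabla r\|^2}{r}dx\le C,\qquad
\|\nabla\log G\|_{\rho^\lambda}^2\le C\eps^{-2}.
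\]
Thus $I\le C\eps^{-2}$. The large term $T\nabla\log G$ is separable, so it lies in $\cG_{\rho^\lambda}$ by Lemma~\ref{lem:grad}~ii). Therefore $\cD(\rho^\lambda,0)\le\|T\nabla\log r\|_{\rho^\lambda}\le C$.

It remains to supply a current. Let $f_i$ be defined like $\rho^\lambda$, with the $i$-th factor omitted. Then $\partial_\lambda\rho^\lambda=-\sum_i(f_i-p(x_i)A_if_i)$. The $i$-th summand has zero mean in $x_i$ over each side of a cell. Let $N_i$ be its primitive in $x_i$ that vanishes on the cell walls normal to the $i$-th axis. Then $N_i$ is smooth and $|N_i|\le\eps A_if_i$. The current $J=\dot\lambda\,(N_1,\dots,N_n)$ solves the continuity equation.

With $G_i=\prod_{j\ne i}g(x_j)$, \eqref{eq:cell} gives $A_if_i\le EG_i\rho_0$ and $\rho^\lambda\ge(1-\lambda)f_i\ge(1-\lambda)G_i\rho_0/E$. Hence, by \eqref{eq:glaeser},
\[
K\le C\,\frac{\eps^2\dot\lambda^2}{1-\lambda}\le C .
\]

\medskip\noindent\emph{Stage 2: finitely many packets.}
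For a pair of cell indices $a=(k_a,l_a)$, let $m_a$ be the $\rho_0$-mass of $Q_{k_a}\cap\Phi^{-1}(Q_{l_a})$. We keep only the pairs with $m_a>0$. Stage 1 ends at $\rho^1=\sum_am_ab_\eps(\cdot-\eps k_a)$. Started from $\rho_f$, it would end at $\sum_am_ab_\eps(\cdot-\eps l_a)$. By the triangle inequality in $L^2(\rho_0)$,
\begin{equation}\label{eq:disc}
\sum_am_a\|\eps k_a-\eps l_a\|_{T^{-1}}^2\le(W+C\eps)^2 .
\end{equation}

Fix one pair $a_0$, and let $\cP$ be a finite set of pairs that contains it. The packets with $a\in\cP$ stay at rest. Every other packet is translated, with center $\eps k_a+\lambda\eps(k_{a_0}-k_a)$. The resulting density and current are smooth, because $\rho_0$ has moments of all orders. Subadditivity gives
\[
I\le C\eps^{-2},\qquad K\le C\sum_{a\notin\cP}m_a\|k_a-k_{a_0}\|^2 .
\]
Since $\cD(\rho^1,0)=0$, there is $V\in C_c^\infty$, independent of $\cP$, with
\[
\sum_am_a\cR_V\big(b_\eps(\cdot-\eps k_a),0\big)=\cR_V(\rho^1,0)\le1 .
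\]
The equality holds because packets in different cells have disjoint supports. Throughout the stage, subadditivity then gives
\[
\cD(\rho,0)^2\le1+C\big(\eps^{-2}+\|\nabla V\|_\infty^2\big)\sum_{a\notin\cP}m_a .
\]

Choose $\cP$ so large that \eqref{eq:short} holds, both here and in the analogous stage for $\rho_f$, which uses $l_a$ in place of $k_a$. Require also that $\|k_{a_0}-l_{a_0}\|_{T^{-1}}^2\sum_{a\notin\cP}m_a\le1$. From now on we keep only the pairs in $\cP$, and add the mass of all the others to $m_{a_0}$. Inequality \eqref{eq:disc} remains true with a larger $C$.

\medskip\noindent\emph{Stage 3: one packet per destination.}
Assign distinct rational numbers $\alpha_a\in(0,\frac18]$ to the pairs in $\cP$. With $e_1,e_2$ the first two coordinate vectors, put
\[
x_a=\eps(k_a+\alpha_ae_1),\qquad y_a=\eps(l_a+\alpha_ae_2).
\]
The width $\sigma\in(0,\eps]$ will be fixed in Stage 4. Take
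\[
\rho=\sum_{a\in\cP}m_a\,b_{(1-\lambda)\eps+\lambda\sigma}(\cdot-\eps k_a-\lambda\eps\alpha_ae_1).
\]
Each packet is translated and contracted, and its points move at speed at most $C$. Taking for $J$ the sum of the corresponding currents, we get $K\le C$ and $I\le C\sigma^{-2}$.

The density is supported on the disjoint cubes $\eps k+[-\frac{3\eps}8,\frac{3\eps}8]^n$. Packets in the same cube may overlap, but they differ only in their first factor. Their sum is therefore a product of functions of one coordinate each. By Lemma~\ref{lem:grad}~iii), $\cD(\rho,0)=0$. The stage ends at $\sum_am_ab_\sigma(\cdot-x_a)$.

The same three stages, with $l_a$ and $e_2$ in place of $k_a$ and $e_1$, lead from $\rho_f$ to $\sum_am_ab_\sigma(\cdot-y_a)$. Run backwards in time, they form Stages 5--7. Time reversal changes the sign of $J$ and leaves \eqref{eq:short} intact.

\medskip\noindent\emph{Stage 4: transport.}
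In the remaining time $t_f-6\eps$, move packet $a$ from $x_a$ to $y_a$ at constant velocity. We claim that two centers never meet. For $a\ne a'$, write
\begin{equation}\label{eq:rel}
x_a-x_{a'}=\eps(\xi+\alpha e_1),\qquad y_a-y_{a'}=\eps(\xi'+\alpha e_2),
\end{equation}
where $\xi,\xi'\in\mathbb Z^n$ and $\alpha=\alpha_a-\alpha_{a'}$ is rational but not an integer. The first two coordinates of the vectors in parentheses have determinant
\[
(\xi_1+\alpha)(\xi'_2+\alpha)-\xi_2\xi'_1 .
\]
This is a monic polynomial in $\alpha$ with integer coefficients, so its rational roots are integers. The determinant is therefore nonzero. The two vectors in \eqref{eq:rel} are linearly independent, and the segment joining them avoids the origin. This proves the claim.

Since $\cP$ is finite, the centers stay at least some distance $d>0$ apart. Take $\sigma=\min(\eps,d/\sqrt n)$. The packets then occupy disjoint closed cubes at all times. On each cube $J/\rho$ is constant and $T\nabla\log\rho$ is separable, so $\cD(\rho,J)=0$. Moreover $I\le C\sigma^{-2}$ and, by \eqref{eq:disc}, $K\le(W+C\eps)^2/(t_f-6\eps)^2$.

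\medskip
We now apply Lemma~\ref{lem:real} with $\eta=\eps$ to the whole flow, using \eqref{eq:tri} and \eqref{eq:short} in the short stages. This gives a protocol with
\begin{equation}\label{eq:final}
\Stot\le\frac{(W+C\eps)^2}{t_f-6\eps}+C\eps\le\frac{W^2}{t_f}+C\eps,\qquad
\sup_t\|\nabla U\|_{\hat\rho}\le\frac C\sigma .
\end{equation}
Letting $\eps\to0$ completes the proof.
\end{proof}

\subsection{Existence of a minimizer}

By Lemma~\ref{lem:gap}, a minimizer must follow the geodesic. By \eqref{eq:FP}, the force that drives the geodesic is
\begin{equation}\label{eq:psi}
\bar v+T\nabla\log\bar\rho=T\nabla\psi,\qquad \psi:=\phi+\log\bar\rho .
\end{equation}
This force is conservative exactly when $\psi$ is additive. At a single instant, the non-additive parts of $\phi$ and $\log\bar\rho$ can cancel; these are the directions of vanishing housekeeping entropy found in \cite[Sec.~V-B]{MTG}. Along a geodesic, such a cancellation cannot persist.

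\begin{lemma}\label{lem:rigid}
If $\psi(t,\cdot)$ is additive for every $t\in[0,t_f]$, then $\bar\rho(t,\cdot)$ is a product state for every $t\in[0,t_f]$.
\end{lemma}

\begin{proof}
Let $\ell=\log\bar\rho$, $f=\sqrt{\bar\rho}$ and $\Delta_T=\sum_iT_i\partial_i^2$. The continuity equation reads $\partial_t\ell=-\langle\nabla\ell,T\nabla\phi\rangle-\Delta_T\phi$. Add the first equation of \eqref{eq:HJ} and substitute $\phi=\psi-\ell$. The result is
\[
\partial_t\psi+\tfrac12\|\nabla\psi\|_T^2+\Delta_T\psi=\Delta_T\ell+\tfrac12\|\nabla\ell\|_T^2=\frac{2\Delta_Tf}{f}.
\]
The left side is additive. Fix $t$ and write $x=(y,z)$, where $y$ is one block and $z$ collects the others. Then $\Delta_Tf=(V_1(y)+V_2(z))f$ for some smooth $V_1,V_2$.

We conclude by the classical uniqueness argument for positive solutions of a Schr\"odinger equation, cf.\ \cite{BCN}. On $\R^{2n}$, with $\mathbf T={\rm diag}(T,T)$, consider
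\[
f_1=f(y,z)f(y',z'),\qquad f_2=f(y,z')f(y',z).
\]
Both functions are positive, have unit $L^2$ norm, and solve
\[
\Delta_{\mathbf T}u=\big(V_1(y)+V_2(z)+V_1(y')+V_2(z')\big)u .
\]
Their ratio $h=f_2/f_1$ thus satisfies $\nabla\cdot(f_1^2\mathbf T\nabla h)=0$. Test this equation with $\zeta_R^2h$, where $\zeta_R$ is a cutoff equal to $1$ on the ball of radius $R$, with $\|\nabla\zeta_R\|\le C/R$. The Cauchy--Schwarz inequality gives
\[
\int\zeta_R^2f_1^2\|\nabla h\|_{\mathbf T}^2\le4\int f_2^2\|\nabla\zeta_R\|_{\mathbf T}^2\le CR^{-2}.
\]
So $h$ is constant, and the constant is $1$. Integrating $f_1^2=f_2^2$ over $(y',z')$ shows that $\bar\rho(t,\cdot)$ is the product of its marginals in $y$ and $z$. Since the block $y$ was arbitrary, it is a product state.
\end{proof}

\begin{theorem}\label{thm:attain}
Under Assumption A, the infimum of $\Stot$ over the protocols of Definition~\ref{def:protocol} is attained if and only if both $\rho_0$ and $\rho_f$ are product states.
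\end{theorem}

\begin{proof}
By Theorem~\ref{thm:value} and Lemma~\ref{lem:gap}, a minimizer has $\rho=\bar\rho$ and $v=\bar v$. Then $T\nabla\psi=-\nabla U$, so $\psi(t,\cdot)$ is additive for all $t$. Lemma~\ref{lem:rigid} shows that the end-points are product states.

The converse is due to \cite[Sec.~V-E]{MTG}; we recall the argument. Between product states the transport problem splits over the blocks, so $\phi$ and $\log\bar\rho$ are additive. Then $T\nabla\psi=-\nabla U$ for a smooth $U$, and $(U,\bar\rho)$ is a protocol of cost $W^2/t_f$.
\end{proof}

\begin{remark}
Unless both end-points are product states, no solution of the first-order conditions of \cite[Sec.~V-D]{MTG} is a global minimizer among the protocols of Definition~\ref{def:protocol}. $\Box$
\end{remark}

\subsection{Tracking a prescribed path}

Theorem~\ref{thm:value} extends from end-points to whole paths. For a path $\mu$ of probability measures with finite second moment, define its action as
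\[
\mathcal A(\mu)=\sup\sum_k\frac{W(\mu_{t_k},\mu_{t_{k+1}})^2}{t_{k+1}-t_k},
\]
where the supremum is over partitions of $[0,t_f]$. This is the least value of \eqref{eq:S} over all velocity fields that generate $\mu$ \cite[Thm.~8.3.1]{AGS}. For the path of a protocol, it is thus the excess entropy $S_{\rm ex}$ in the decomposition $\Stot=S_{\rm ex}+S_{\rm hk}$ of \cite{MTG}.

\begin{prop}\label{prop:track}
Let $\mu$ join end-points that satisfy Assumption A, with $\mathcal A(\mu)<\infty$. There are protocols $(U^N,\rho^N)$ such that $\sup_tW(\rho^N(t),\mu_t)\to0$ and $\Stot\to\mathcal A(\mu)$. Every sequence of protocols that converges to $\mu$ in this sense has $\liminf\Stot\ge\mathcal A(\mu)$.
\end{prop}

\begin{proof}
For the last claim, apply \eqref{eq:BB} on each interval of a fixed partition and pass to the limit.

For the first, let $h=t_f/N$. The convolution of a compactly supported probability measure with a Gaussian satisfies the conditions of Assumption A, so densities that satisfy them are dense for $W$. Choose such densities $\nu_k$ with $W(\nu_k,\mu_{kh})\le h^2$, $\nu_0=\rho_0$ and $\nu_N=\rho_f$. By Theorem~\ref{thm:value}, we can join $\nu_k$ to $\nu_{k+1}$ in time $h$ at cost at most $W(\nu_k,\nu_{k+1})^2/h+h^2$. The concatenation is a protocol, and Minkowski's inequality gives
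\[
\Stot\le\big(\sqrt{\mathcal A(\mu)}+2h\sqrt{t_f}\big)^2+t_fh .
\]
By \eqref{eq:BB}, its distance from $\mu$ is at most $\sqrt{h\Stot}+h^2+\sqrt{h\mathcal A(\mu)}$ at every time.
\end{proof}

\begin{remark}
In particular, a protocol with $S_{\rm hk}>0$ is not even a local minimizer for the uniform Wasserstein distance between paths. This is consistent with \cite[Lemma~1]{MTG}. Holding a non-product state \emph{exactly} produces entropy at a positive rate, while holding it within any positive tolerance can be made arbitrarily cheap. $\Box$
\end{remark}

\section{Actuation with bounded force}\label{sec:force}

Small packets require large forces. We now relate the gap $\delta=\Stot-W^2/t_f$ to the root-mean-square force $\|\nabla U\|_\rho$.

\subsection{An upper bound on the gap}

\begin{prop}\label{prop:upper}
In addition to Assumption A, let $-\nabla^2\log\rho_0$ and $-\nabla^2\log\rho_f$ be bounded below by a positive multiple of the identity. Then, for all large $F$, there is a protocol with $\sup_t\|\nabla U\|_\rho\le F$ and $\delta\le C/F$.
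\end{prop}

\begin{proof}
By \eqref{eq:final}, it is enough to choose the offsets $\alpha_a$ so that $d\ge c\eps$ in Stage 4, and then to take $\eps=C/F$. Note that Stage 3 does not need the offsets to be distinct.

We use Caffarelli's contraction theorem \cite{Caffarelli,CP}: if $\nabla^2V_1\le\kappa_1\Id$ and $\nabla^2V_2\ge\kappa_2\Id$, with $\kappa_1,\kappa_2>0$, then the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{\kappa_1/\kappa_2}$-Lipschitz. Applied in both directions, it gives $c\,\Id\le\nabla^2\varphi\le C\,\Id$. Hence
\[
c\|z-z'\|\le\|\Phi_t(z)-\Phi_t(z')\|\le C\|z-z'\|\qquad\text{for all }t\in[0,t_f].
\]
For each pair $a$, pick $z_a\in Q_{k_a}$ with $\Phi(z_a)\in Q_{l_a}$. When a fraction $\tau$ of Stage 4 has elapsed, the center of packet $a$ is within $C\eps$ of $\Phi_{\tau t_f}(z_a)$. So there is $R$, independent of $\eps$, such that centers with $\|k_a-k_{a'}\|>R$ stay at least $\eps$ apart, whatever the offsets.

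Call two distinct pairs neighbors if $\|k_a-k_{a'}\|\le R$. Since $\Phi$ is Lipschitz, neighbors satisfy $\|l_a-l_{a'}\|\le C$. Each pair therefore has fewer than $L$ neighbors, with $L$ independent of $\eps$. By greedy coloring, we can choose $\alpha_a\in\{\frac1{8L},\frac2{8L},\dots,\frac18\}$ so that neighbors receive different values. For neighbors, the triple $(\xi,\xi',\alpha)$ in \eqref{eq:rel} now ranges over a finite set that does not depend on $\eps$. Each of the corresponding segments avoids the origin, so $d\ge c\eps$.
\end{proof}

\subsection{A lower bound on the gap}

\begin{prop}\label{prop:lower}
Let Assumption A hold, and suppose that $\rho_0$ and $\rho_f$ are not both product states. Let $F\ge1$.
\begin{enumerate}
\item[i)] Every protocol with $t_f^{-1}\int_0^{t_f}\|\nabla U\|_\rho^2dt\le F^2$ has $\delta\ge cF^{-6}$.
\item[ii)] For every $t_f>0$, with at most one exception, every protocol with $\sup_t\|\nabla U\|_\rho\le F$ has $\delta\ge cF^{-3}$.
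\end{enumerate}
\end{prop}

\begin{proof}
Put $\tilde v=v-\bar v$, $q=\rho/\bar\rho$ and $u=\sqrt q-1$. By Lemma~\ref{lem:gap}, $\int_0^{t_f}\|\tilde v\|_\rho^2dt\le C\delta$. By \eqref{eq:FP} and \eqref{eq:psi},
\begin{equation}\label{eq:force}
\tilde v+T\nabla\psi+T\nabla\log q=-\nabla U .
\end{equation}
Let $Y(t)=1+\|\nabla U\|_\rho+\|\tilde v\|_\rho$. On any fixed compact set $\Omega'$, identity \eqref{eq:force} gives
\begin{equation}\label{eq:locfisher}
\int_{\Omega'}\|\nabla\log q\|^2\rho\,dx\le CY^2 .
\end{equation}

\emph{Step 1: circulation around loops.}
By Lemma~\ref{lem:rigid}, there are $t_*,x_*,i,j$ such that $(T_i-T_j)\partial_i\partial_j\psi(t_*,x_*)\ne0$. Let $\Gamma$ be the boundary of a small rectangle at $x_*$, with sides parallel to the $i$-th and $j$-th axes. By Green's theorem and continuity, there are $c_1>0$, a closed ball $B$ about the origin of $\R^n$, and a neighborhood $\mathcal I$ of $t_*$ in $[0,t_f]$, such that
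\[
\Big|\oint_{\Gamma+z}\langle T\nabla\psi,dx\rangle\Big|\ge c_1\qquad\text{for all }z\in B,\ t\in\mathcal I .
\]
The circulation of $\nabla U$ around $\Gamma+z$ vanishes. That of $T\nabla\log q$ equals $T_i-T_j$ times an alternating sum of the values of $\log q$ at the four corners.

Fix $\eta\in(0,\frac12]$ so small that this last circulation is at most $c_1/2$ in absolute value whenever $|u|\le\eta$ on the loop. In that case, \eqref{eq:force} shows that the circulation of $\tilde v$ is at least $c_1/2$ in absolute value. Since also $\rho\ge\bar\rho/4\ge c$ on the loop, we get $\int_{\Gamma+z}\rho\|\tilde v\|^2\ge c$. In the opposite case,
\[
\eta^2\le\max_{\Gamma+z}u^2\le C\int_{\Gamma+z}\big(u^2+|u|\,\|\nabla u\|\big).
\]
Thus, in both cases, the integral of $\rho\|\tilde v\|^2+u^2+|u|\|\nabla u\|$ over $\Gamma+z$ is at least $c$.

Integrate this inequality over $z\in B$. Put $\Omega=\Gamma+B$ and $H(t)=\int_\Omega u^2dx$. Since $\nabla u=\frac12\sqrt q\,\nabla\log q$, \eqref{eq:locfisher} gives $\int_\Omega\|\nabla u\|^2dx\le CY^2$. Hence, for some $c_2>0$,
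\begin{equation}\label{eq:loop}
c_2\le\|\tilde v\|_\rho^2+H+\sqrt H\,Y\qquad\text{for }t\in\mathcal I .
\end{equation}

\emph{Step 2: growth of $H$.}
Let $\zeta(t,\cdot)=\zeta_0\circ\Phi_t^{-1}$, where $0\le\zeta_0\in C_c^\infty$ equals $1$ on the compact set $\bigcup_t\Phi_t^{-1}(\Omega)$. Let $h(q)=q-1-2\log\frac{1+q}2$. Then
\[
h(1)=0,\qquad |h'|\le1,\qquad 0\le qh''\le\tfrac12,\qquad h(q)\ge c(\sqrt q-1)^2 .
\]
The density $\zeta\bar\rho$ solves the continuity equation with velocity $\bar v$, and $\bar\rho\,(\partial_tq+\langle\bar v,\nabla q\rangle)=-\nabla\cdot(\rho\tilde v)$. Therefore, by \eqref{eq:locfisher},
\[
\frac d{dt}\int\zeta\bar\rho\,h(q)\,dx
=\int\big\langle\tilde v,\;h'(q)\nabla\zeta+\zeta\,qh''(q)\nabla\log q\big\rangle\rho\,dx\le C\|\tilde v\|_\rho Y .
\]
Since $q=1$ at time $0$, it follows that
\begin{equation}\label{eq:H}
H(t)\le C\sqrt\delta\,\Big(\int_0^tY^2\Big)^{1/2}.
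\end{equation}

\emph{Step 3: proof of i).}
We may assume $\delta\le1$. Then $\int_0^{t_f}Y^2\le CF^2$, and \eqref{eq:H} gives $H\le CF\sqrt\delta$. Integrating \eqref{eq:loop} over $\mathcal I$ yields
\[
c\le\delta+F\delta^{1/2}+F^{3/2}\delta^{1/4}.
\]
Since $F\ge1$, this forces $F^6\delta\ge c$.

\emph{Step 4: proof of ii).}
By \eqref{eq:phi0}, $\psi(0,\cdot)=\log\rho_0+(\varphi-\frac12\|x\|_{T^{-1}}^2)/t_f$, and $\varphi$ does not depend on $t_f$. Suppose that this function were additive for two values of $t_f$. Then $\log\rho_0$ and $\varphi$ would both be additive. So $\rho_0$ would be a product state, $\Phi$ would act on each block separately, and $\rho_f$ would be a product state too. Hence, for all $t_f$ with at most one exception, we can take $t_*=0$ in Step 1.

We have $\delta>0$ by i). Let $\tau=C_1\delta$, with the constant $C_1$ so large that $\int_0^{t_f}\|\tilde v\|_\rho^2dt\le c_2\tau/2$. We may assume $[0,\tau]\subset\mathcal I$, since otherwise $\delta\ge c$. Now $\int_0^\tau Y^2\le CF^2\tau$, and \eqref{eq:H} gives $H\le CF\tau$ on $[0,\tau]$. Averaging \eqref{eq:loop} over $[0,\tau]$ yields
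\[
c\le F\tau+(F^3\tau)^{1/2}.
\]
Thus $\tau\ge cF^{-3}$, which proves ii).
\end{proof}

\begin{remark}
These bounds do not match. For uniformly log-concave end-points that are not both product states, and a non-exceptional duration, we have shown only that the least gap under the constraint $\sup_t\|\nabla U\|_\rho\le F$ lies between $cF^{-3}$ and $CF^{-1}$ for large $F$. $\Box$
\end{remark}

\section{Comparison with quadratic potentials}\label{sec:quad}

\subsection{Gaussian end-points}

A quadratic potential keeps a Gaussian state Gaussian. With a single heat bath, such potentials are optimal between Gaussian end-points. With several baths this fails, except between product states. Note that a Gaussian is a product state exactly when its covariance commutes with $T$.

\begin{prop}\label{prop:quad}
Let $\rho_0$ and $\rho_f$ be nondegenerate Gaussians whose covariances do not both commute with $T$. The infimum of $\Stot$ over protocols whose states are all Gaussian is strictly larger than the infimum $W^2/t_f$ over all protocols.
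\end{prop}

\begin{proof}
Here $\bar v$ is affine in $x$, with bounded coefficients. Gronwall's inequality, applied to $Z_t-\Phi_t(Z_0)$, and Lemma~\ref{lem:gap} give $\sup_tW(\rho(t),\bar\rho(t))^2\le C\delta$. If $\delta$ is small, the covariance $\Sigma(t)$ of $\rho(t)$ is therefore close to that of $\bar\rho(t)$, and $\Sigma(t)\ge c\,\Id$ for all $t$. Since $\rho(t)$ is Gaussian, $\|\nabla\log\rho\|_\rho^2=\trace\,\Sigma(t)^{-1}\le C$. By \eqref{eq:FP}, $\int_0^{t_f}\|\nabla U\|_\rho^2dt\le C$. Proposition~\ref{prop:lower}~i) then gives $\delta\ge c$.
\end{proof}

\subsection{Cycles in two dimensions}

Let $n=2$, $T_1\ne T_2$, and $\rho_0=\rho_f=\mathcal N(0,\Sigma)$ with $\Sigma_{12}\ne0$. This is a steady state of the Brownian gyrator. Its velocity field is
\[
v=\frac{(T_1-T_2)\Sigma_{12}}{\trace\,\Sigma}\begin{bmatrix}0&-1\\1&0\end{bmatrix}\Sigma^{-1}x,
\]
since this field satisfies $\nabla\cdot(\rho_0v)=0$ and makes $v+T\nabla\log\rho_0$ a gradient. Holding the state fixed therefore costs
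\[
\Stot=t_f\,\frac{(T_1-T_2)^2\,\Sigma_{12}^2\;\trace(T^{-1}\Sigma)}{(\trace\,\Sigma)^2\det\Sigma}.
\]
The quadratic cycles computed in \cite[Sec.~VII-E]{MTG} lower this cost by making an excursion toward equilibrium. By Proposition~\ref{prop:quad}, for a given period, the cost of all Gaussian cycles is bounded below by a positive constant. By Proposition~\ref{prop:upper}, general potentials give cycles of cost at most $C/F$. By \eqref{eq:BB}, these cycles never move farther than $CF^{-1/2}$ from $\rho_0$ in the weighted Wasserstein distance.

\section{Conclusions}

For end-points that satisfy Assumption A, and potentials free of global bounds, restricting the control to be conservative does not raise the infimum of entropy production. It does remove the minimizer, unless both end-points are product states. The housekeeping cost can thus be traded for force, and for uniformly log-concave end-points the trade is polynomial in both directions.

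Several questions remain. The sharp exponent in Section~\ref{sec:force} is unknown. We have not shown that the near-optimal potentials can be given globally Lipschitz gradients, and we have not determined the optimal cost under pointwise limits on force or stiffness. Finally, \eqref{eq:S} does not count the resources spent by the device that generates a finely structured potential. Models that include them may restore the existence of optimal protocols.

\begin{thebibliography}{99}

\bibitem{FR} R.~Filliger and P.~Reimann, ``Brownian gyrator: A minimal heat engine on the nanoscale,'' \emph{Phys. Rev. Lett.}, vol.~99, 230602, 2007.

\bibitem{Seifert} U.~Seifert, ``Stochastic thermodynamics, fluctuation theorems and molecular machines,'' \emph{Rep. Prog. Phys.}, vol.~75, 126001, 2012.

\bibitem{Villani} C.~Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

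\bibitem{Aurell} E.~Aurell, C.~Mej\'ia-Monasterio, and P.~Muratore-Ginanneschi, ``Optimal protocols and optimal transport in stochastic thermodynamics,'' \emph{Phys. Rev. Lett.}, vol.~106, 250601, 2011.

\bibitem{DSI} A.~Dechant, S.-i.~Sasa, and S.~Ito, ``Geometric decomposition of entropy production in out-of-equilibrium systems,'' \emph{Phys. Rev. Research}, vol.~4, L012034, 2022.

\bibitem{MTG} O.~Movilla Miangolarra, A.~Taghvaei, and T.~T. Georgiou, ``Minimal entropy production in the presence of anisotropic fluctuations,'' arXiv:2302.04401, 2023.

\bibitem{Sabbagh} R.~Sabbagh, O.~Movilla Miangolarra, and T.~T. Georgiou, ``Wasserstein speed limits for Langevin systems,'' arXiv:2312.07788, 2023.

\bibitem{RS} B.~Remlein and U.~Seifert, ``Optimality of nonconservative driving for finite-time processes with discrete states,'' \emph{Phys. Rev. E}, vol.~103, L050105, 2021.

\bibitem{vdMD} J.~van der Meer and A.~Dechant, ``Near-optimality of conservative driving in discrete systems,'' arXiv:2602.18321, 2026.

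\bibitem{AG} M.~Abdelgalil and T.~T. Georgiou, ``The holonomy of optimal mass transport: The smooth case,'' arXiv:2608.15585, 2026.

\bibitem{Young} L.~C. Young, \emph{Lectures on the Calculus of Variations and Optimal Control Theory}. Saunders, 1969.

\bibitem{BBP} J.~Berman, T.~Blickhan, and B.~Peherstorfer, ``Leveraging gauge freedom for learning non-gradient population dynamics of stochastic systems,'' arXiv:2605.25107, 2026.

\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin, ``A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case,'' \emph{Electron. Commun. Probab.}, vol.~13, pp.~60--66, 2008.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Trevisan} D.~Trevisan, ``Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients,'' \emph{Electron. J. Probab.}, vol.~21, no.~22, 2016.

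\bibitem{CEF} D.~Cordero-Erausquin and A.~Figalli, ``Regularity of monotone transport maps between unbounded domains,'' arXiv:1902.07621, 2019.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.

\bibitem{BCN} H.~Berestycki, L.~Caffarelli, and L.~Nirenberg, ``Further qualitative properties for elliptic equations in unbounded domains,'' \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, vol.~25, pp.~69--94, 1997.

\bibitem{Caffarelli} L.~A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Commun. Math. Phys.}, vol.~214, pp.~547--563, 2000.

\bibitem{CP} S.~Chewi and A.-A. Pooladian, ``An entropic generalization of Caffarelli's contraction theorem via covariance inequalities,'' \emph{C. R. Math.}, vol.~361, pp.~1471--1482, 2023.

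\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\end{thebibliography}

\section*{Appendix}

We prove Lemma~\ref{lem:tech}. Note first that, when $\rho$ is positive and continuous, every element of $\cG_\rho$ is the gradient of a function in $H^1_{\rm loc}$. This follows from the Poincar\'e inequality on balls.

\medskip\noindent\emph{Part i).}
Let $\nu=\rho_0+\rho_f$. For $V\in C_c^\infty$, let $V_0$ and $V_f$ be its means under $\rho_0$ and $\rho_f$. The Poincar\'e inequalities for these two densities give
\[
|V_f-V_0|^2\int\min(\rho_0,\rho_f)\,dx\le2\int|V-V_0|^2\rho_0\,dx+2\int|V-V_f|^2\rho_f\,dx\le C\|\nabla V\|_\nu^2 .
\]
So $\nabla V\mapsto V_f-V_0$ extends to a bounded functional on $\cG_\nu$. By the Riesz representation theorem, there is $\nabla\chi\in\cG_\nu$ with $-\nabla\cdot(\nu\nabla\chi)=\rho_f-\rho_0$. The function $\chi$ is smooth by interior elliptic regularity \cite[Ch.~8]{GT}.

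With $s$ as in \eqref{eq:glaeser} and $\lambda=s(t/t_f)$, put
\[
\rho^+=(1-\lambda)\rho_0+\lambda\rho_f,\qquad J^+=\dot\lambda\,\nu\nabla\chi .
\]
This pair is smooth and solves the continuity equation, and $\rho^+>0$. Since $\rho^+\ge\min(\lambda,1-\lambda)\nu$, \eqref{eq:glaeser} gives $K\le C\|\nabla\chi\|_\nu^2$. Finally, $I$ is bounded by subadditivity and \eqref{eq:score}.

\medskip\noindent\emph{Part ii).}
Write the projection as $-\nabla U(t,\cdot)$, and normalize $U(t,\cdot)$ to have zero mean on the unit ball. Orthogonality means that
\begin{equation}\label{eq:poisson}
\nabla\cdot(\rho\nabla U)=-\nabla\cdot(J+T\nabla\rho).
\end{equation}
Since $\partial_t\rho=-\nabla\cdot J$, this is \eqref{eq:FP}. The norm $\|\nabla U\|_\rho\le\|w\|_\rho$ is bounded in time, and so is $I$. Hence $\Stot<\infty$.

It remains to check regularity. Work on one closed time interval on which the flow is smooth. On every ball, $U(t,\cdot)$ is bounded in $H^1$ uniformly in $t$. Interior estimates for \eqref{eq:poisson} then bound it in $C^m$ on every ball, for every $m$, again uniformly in $t$.

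Let $t_k\to t$. Every subsequence of $U(t_k,\cdot)$ has a further subsequence that converges locally, with all derivatives, to a smooth $U_*$. The limit solves \eqref{eq:poisson} at time $t$, and $\|\nabla U_*\|_{\rho(t)}<\infty$ by Fatou's lemma. By Lemma~\ref{lem:grad}~i), $\nabla U_*\in\cG_{\rho(t)}$. Therefore $-\nabla U_*$ is the projection of $w(t,\cdot)$, and the normalization gives $U_*=U(t,\cdot)$. So $U$ and all its spatial derivatives are jointly continuous on this time interval, and $(U,\rho)$ is a protocol. \hfill$\Box$

\end{document}
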